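# On the minimum average delay of reliable communication near capacity, for Gaussian and positive discrete links without feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Message symbols arrive at random at a transmitter and are sent over a memoryless link without feedback. We study the least average delay compatible with an average symbol error rate $P_{e,c}$. The minimum is over all causal codes, including random codes, and all receivers, which may choose when to release each symbol. The link is either a discrete channel whose transition probabilities are all positive, or the Gaussian channel with an average power constraint. The arrival counts are IID, bounded, and known to the receiver.

Let $\Delta$ be the gap, in nats per slot, between capacity and the information arrival rate. We prove that, as $\Delta\to0$ and $\Delta\ln(1/P_{e,c})\to\infty$, the minimum average delay is

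$$(1+o(1))\,\frac{\ln(1/P_{e,c})}{2\Delta}.$$

The constant is the same for all these channels and sources. For receivers that release symbols in order, we also show that the minimum is $\Theta\big(\Delta^{-2}+\Delta^{-1}\ln(1/P_{e,c})\big)$ whenever $\Delta$ is small and $P_{e,c}\le\Delta^3$. The converse also shows that, on these channels, Forney's exponent for undetected errors with vanishing erasure probability is optimal to first order at capacity.

## 1 Introduction

How long must a symbol from a bursty source wait, on average, if it is to cross a noisy link with a given reliability? Bala Sukumaran [1, Chapter 6] studied this question for a queue served by random block codes. He obtained an error rate that decays exponentially in the average delay at rate $\frac23E_r(R)$, where $E_r$ is the random coding exponent and $R$ is the information arrival rate. He noted that streaming codes raise the rate to $E_r(R)$. His upper bound on the rate covers only block codes of fixed length.

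We determine the tradeoff over all codes when $R$ is close to the capacity $C$, for the two channel models below. The optimal decay rate is asymptotic to $2(C-R)$, whereas $E_r(R)$ is of order $(C-R)^2$.

Throughout, $c$ denotes a positive constant that may change from line to line. It depends only on the channel, the message alphabet and the maximum number of arrivals per slot. We always assume $0<\Delta\le\Delta_0$, where $\Delta_0$ is a small constant with the same dependence.

### 1.1 Methodology

Let $\ell=\ln(1/P_{e,c})$. We follow the log-likelihood ratio of the channel outputs against IID outputs with the capacity-achieving distribution, and call it the *slack*. By Fano's inequality, its mean growth rate is at most about $\Delta$.

The main step shows that most of a large group of symbols cannot be released until the slack has risen by nearly $\ell$ since their arrival. To prove this, we add a little noise to the outputs. A martingale argument shows that a decision whose reliability exceeds the slack survives the added noise. An entropy inequality shows that few decisions can survive when the outputs are close to IID.

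For a nondecreasing function with average slope $\Delta$, the average wait for a rise of $\ell$ is at least $\ell/(2\Delta)$. A staircase attains this bound. We obtain a matching policy by running a tree code at rate $C$ and spending the unused capacity in short periodic pauses.

### 1.2 System model: discrete channel

Slots are indexed by $n\ge1$. At the end of slot $n$, $A[n]\in\{0,\dots,A_{max}\}$ symbols arrive. The counts are IID with mean $\lambda$. The symbols $B_1,B_2,\dots$ are independent of the counts, and are IID uniform on a finite alphabet $\mathcal M$ with $|\mathcal M|\ge2$. Put

$$\mu=\ln|\mathcal M|,\qquad R=\lambda\mu,\qquad \Delta=C-R .$$

In the **D-model**, each slot is one use of a discrete memoryless channel $W$ with finite alphabets, capacity $C>0$, and $W(y|x)\ge w_{min}>0$ for all $x,y$. Its capacity-achieving output distribution is $\nu$.

A policy $\gamma$ consists of an encoder and a receiver. They share a random variable $\omega$, independent of the source and the channel noise.

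- The input $X[n]$ is a possibly randomized function of $\omega$, of $A[1],\dots,A[n-1]$, and of the symbols that have arrived.
- At the end of slot $n$, the receiver knows $\omega$, and the counts and outputs of slots $1,\dots,n$. It may release final estimates of any symbols that have arrived.

A policy is *ordered* if symbols are released in their order of arrival. The block coding policies of [1] with integer batch sizes are policies in our sense. Knowledge of the counts plays the part of the control channel used there.

### 1.3 System model: Gaussian channel

In the **G-model**, $Y[n]$ is $X[n]$ plus standard Gaussian noise, and policies must satisfy $\limsup_N N^{-1}\sum_{n\le N}\mathbb E X[n]^2\le P$, where $P>0$. Here $C=\frac12\ln(1+P)$ and $\nu=\mathcal N(0,1+P)$.

To treat both models together, we set the input norm $|x|$ and the power $P$ to zero in the D-model. Then, in both models,

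$$D\big(W(\cdot|x)\,\|\,\nu\big)\le C+\frac{|x|^2-P}{2(1+P)}. \tag{1}$$

### 1.4 Related work

The table lists decay rates of the error rate with delay, without feedback, as $\Delta\to0$. Here $V$ is the channel dispersion.

| Class of schemes | Decay rate | Status |
|---|---|---|
| Queue with block codes [1] | $\Delta^2/(3V)$ | Achievable; optimal for fixed block length when errors are modelled by the random coding bound |
| Tree codes with a fixed decoding delay (see [2]) | $\Delta^2/(2V)$ | Achievable; optimal for symmetric channels |
| Streaming of message blocks with variable decoding delay [3] | $\Delta$ | Achievable in a moderate deviations regime |
| All policies, D-model and G-model (this paper) | $2\Delta$ | Achievable and optimal |

Forney [4] showed that a block decoder which may erase attains an undetected error exponent of at least $\Delta$. Later exact evaluations concern particular signal sets or random ensembles [5, 6, 7]. For discrete channels, Burnashev's converse [8] gives a linear upper bound with a larger slope. We know of no earlier converse for arbitrary codes that matches Forney's slope. Feedback changes the streaming problem entirely, since the decay rate need not vanish at capacity [9].

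Several of our tools are borrowed. Random tree codes and decoding by a posterior threshold are classical [2, 4]. Shamai and Verdú [10] studied the divergence of a code's output from $\nu^n$. Liu, van Handel and Verdú [11] used noise semigroups to prove converses. Our use of an auxiliary variable with a degraded output is in the spirit of broadcast converses [12].

### 1.5 Overview

Section 2 states the optimization problem. Section 3 analyses a single window of slots. Sections 4 and 5 give the lower and upper bounds. Section 6 combines them and treats erasure decoding. The appendix proves the required facts about the added noise.

## 2 Problem formulation

Let $Q[n]$ be the number of symbols that have arrived but have not been released by the end of slot $n$. Let $Z[N]$ be the number of wrong estimates released by the end of slot $N$. Following Little's law, we define

$$D(\gamma)=\limsup_{N\to\infty}\frac1{\lambda N}\sum_{n=1}^N\mathbb E Q[n],\qquad P_e(\gamma)=\limsup_{N\to\infty}\frac{\mathbb E Z[N]}{\lambda N}.$$

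The problem TRADEOFF is

$$\text{minimize } D(\gamma)\quad\text{such that}\quad P_e(\gamma)\le P_{e,c}=e^{-\ell}.$$

Its optimal value is $D^*$ over all policies and $D_o^*$ over ordered policies. Thus $D^*\le D_o^*$.

**The asymptotic regime.** We are mainly interested in $\Delta\to0$ with $\ell\Delta\to\infty$. This includes the error exponent regime, in which $\ell\to\infty$ first.

## 3 Asymptotic analysis of TRADEOFF: preliminaries

In this section $B=(B_1,\dots,B_K)$ consists of IID uniform symbols. The input block $X$ has length $n$ and an arbitrary joint distribution with $B$. Its output is $Y$. All densities are with respect to $\nu^n$.

Let $f$ be the density of $Y$, and let $d=\mathbb E\ln f(Y)\ge0$. Since $\Pr\{f(Y)\le e^{-x}\}\le e^{-x}$,

$$\mathbb E(\ln f(Y))^+\le d+1. \tag{2}$$

We add noise through a Markov process $(Y_\theta)_{\theta\ge0}$ with $Y_0=Y$, driven by independent randomness.

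- In the D-model, each coordinate is redrawn from $\nu$ at rate one. Then $Y_\theta$ is the output of the memoryless channel $W_\theta=e^{-\theta}W+(1-e^{-\theta})\nu$.
- In the G-model, the coordinates are Ornstein–Uhlenbeck processes with stationary law $\nu$. Then $Y_\theta$ is the output of $W_\theta(\cdot|x)=\mathcal N\big(e^{-\theta}x,\,1+P(1-e^{-2\theta})\big)$.

Write $\mathsf T_\theta$ for the semigroup. It is self-adjoint in $L^2(\nu^n)$. Hence, if $\mathcal B$ is an event determined by $(B,X)$ and $\phi$ is the density of $\Pr\{Y\in\cdot\,,\mathcal B\}$, then

$$\mathsf T_\theta\phi\ \text{ is the density of }\Pr\{Y_\theta\in\cdot\,,\mathcal B\}. \tag{3}$$

In the G-model, $|\nabla u|^2$ has its usual meaning. In the D-model it means $\sum_j\mathbb E\,(u(y^j)-u(y))^2$, where $y^j$ is $y$ with coordinate $j$ redrawn from $\nu$.

For the next two lemmas, fix $n_0\ge n$, $0<\eta\le1/10$ and $1/\eta\le L\le n_0$. Define

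$$\Lambda=\eta L,\qquad \epsilon=c_0\,\eta^{3/2}\sqrt{L/n_0},\qquad \mathcal A=\{|X|^2\le n_0/\eta\},$$

where $c_0$ is a sufficiently small constant depending on the channel.

**Lemma 3.1.**

(a) For $\theta,\theta'\in[0,2\epsilon]$ and any measurable set $\mathcal E$,

$$\Pr\{(B,Y_\theta)\in\mathcal E,\ \mathcal A\}\le e^{\Lambda}\Pr\{(B,Y_{\theta'})\in\mathcal E,\ \mathcal A\}^{1-\eta}.$$

(b) Let $\phi$ be as in (3) with $\mathcal B\subseteq\mathcal A$. For $0<\delta\le1$, put $g_\theta=\mathsf T_{2\epsilon-\theta}\phi+\delta$. Then

$$\int_0^\epsilon\mathbb E|\nabla\ln g_\theta|^2(Y_\theta)\,d\theta\le c\,\big(d+\ln(2/\delta)\big).$$

(c) Let $v_\theta(y)\in[0,1]^K$ be continuous in $\theta$ and, in the G-model, locally Lipschitz in $y$. Let $U_\theta$ be $v_\theta(Y_\theta)$ plus an independent standard Gaussian vector. Then

$$\int_0^\epsilon I(Y_\theta;U_\theta)\,d\theta\le d+c\sum_{i=1}^K\int_0^\epsilon\mathbb E|\nabla v_{\theta,i}|^2(Y_\theta)\,d\theta.$$

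The proof is in Appendix A. The next lemma is the main step of the converse. The set of symbols on which the receiver decides may depend on $Y$ in any way.

**Lemma 3.2.** Let $\hat B_i(Y)\in\mathcal M\cup\{*\}$, where $*$ means no decision. Suppose that

$$\Pr\{\hat B_i\notin\{B_i,*\}\text{ for some }i\}\le e^{-L}.$$

Then

$$\sum_{i=1}^K\Pr\big\{\hat B_i\ne *,\ f(Y)\le e^{L-8\Lambda}\big\}\le cK\big(e^{-\Lambda}+\Pr\{\mathcal A^c\}\big)+c\sqrt{\frac K\epsilon\,(d+\Lambda)\Big(1+\frac K{\Lambda^2}\Big)}. \tag{4}$$

*Proof.* Fix $b\in\mathcal M$, and let

$$G_i=\{y:\hat B_i(y)=b,\ f(y)\le e^{L-8\Lambda}\}.$$

It suffices to bound $\sum_i\Pr\{Y\in G_i\}$ and then sum over $b$.

Let $\phi_i$ be the density of $\Pr\{Y\in\cdot\,,B_i\ne b,\mathcal A\}$. For $\theta\in[0,\epsilon]$, put $h_{\theta,i}=\mathsf T_{2\epsilon-\theta}\phi_i$. The process $h_{\theta,i}(Y_\theta)$ is a martingale.

*Step 1: decisions survive the noise.* We use the martingale property, the bound on $f$ in $G_i$, (3), and Lemma 3.1(a), in that order:

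$$\begin{aligned}
\mathbb E\big[h_{\theta,i}(Y_\theta)\,\mathbb I\{Y\in G_i\}\big]&=\int_{G_i}f\;\mathsf T_{2\epsilon}\phi_i\,d\nu^n\\
&\le e^{L-8\Lambda}\Pr\{Y_{2\epsilon}\in G_i,\ B_i\ne b,\ \mathcal A\}\\
&\le e^{L-8\Lambda}\,e^{\Lambda}\,e^{-(1-\eta)L}=e^{-6\Lambda}.
\end{aligned}$$

Markov's inequality gives

$$\Pr\{Y\in G_i,\ h_{\theta,i}(Y_\theta)>e^{-5\Lambda}\}\le e^{-\Lambda}. \tag{5}$$

On the other hand, $h_{\theta,i}$ is the density of $\Pr\{Y_{2\epsilon-\theta}\in\cdot\,,B_i\ne b,\mathcal A\}$. That measure gives mass at most $e^{-3\Lambda}$ to the set $\{h_{\theta,i}\le e^{-3\Lambda}\}$. By Lemma 3.1(a),

$$\Pr\{B_i\ne b,\ \mathcal A,\ h_{\theta,i}(Y_\theta)\le e^{-3\Lambda}\}\le e^{\Lambda-3(1-\eta)\Lambda}\le e^{-\Lambda}. \tag{6}$$

Let $g_{\theta,i}=h_{\theta,i}+e^{-5\Lambda}$, and define the soft decision

$$v_{\theta,i}=\min\Big\{1,\ \Big(-3-\frac{\ln g_{\theta,i}}\Lambda\Big)^+\Big\}.$$

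It equals $1$ where $h_{\theta,i}\le e^{-5\Lambda}$, because $\Lambda\ge1$. It vanishes where $h_{\theta,i}>e^{-3\Lambda}$.

Put $\xi_i=1-|\mathcal M|^{-1}-\mathbb I\{B_i\ne b\}$, which has mean zero. By (5) and (6), for every $\theta\in[0,\epsilon]$,

$$\sum_i\mathbb E\,\xi_iv_{\theta,i}(Y_\theta)\ge\kappa:=\frac12\sum_i\Pr\{Y\in G_i\}-K\big(2e^{-\Lambda}+\Pr\{\mathcal A^c\}\big).$$

If $\kappa\le0$ we are done, so assume $\kappa>0$.

*Step 2: the soft decisions carry information.* Let $U_\theta$ be as in Lemma 3.1(c). By Hoeffding's lemma, for every fixed $u\in\mathbb R^K$ and $z>0$,

$$\mathbb E\exp\Big(z\sum_i\xi_iu_i-z^2|u|^2/8\Big)\le1.$$

Also $\mathbb E|U_\theta|^2\le2K$. The variational formula for relative entropy therefore gives $I(B;U_\theta)\ge z\kappa-z^2K/4$. Taking $z=2\kappa/K$ and using data processing,

$$I(Y_\theta;U_\theta)\ge\kappa^2/K. \tag{7}$$

*Step 3: they cannot carry much.* The function $v_{\theta,i}$ is a $(1/\Lambda)$-Lipschitz function of $\ln g_{\theta,i}$. Lemma 3.1(b), with $\delta=e^{-5\Lambda}$, gives

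$$\int_0^\epsilon\mathbb E|\nabla v_{\theta,i}|^2(Y_\theta)\,d\theta\le c\,\frac{d+\Lambda}{\Lambda^2}.$$

Combining this with Lemma 3.1(c) and (7),

$$\frac{\epsilon\kappa^2}K\le c\,(d+\Lambda)\Big(1+\frac K{\Lambda^2}\Big).$$

This proves (4). ∎

A simpler bound will supply the $\Delta^{-2}$ term for ordered policies. It uses hypercontractivity: there is $\rho>0$, depending only on $\nu$, such that for every $n$,

$$\|\mathsf T_\theta u\|_2\le\|u\|_{1+e^{-\rho\theta}}. \tag{8}$$

The norms are with respect to $\nu^n$. See [13] for the D-model. For the G-model this is Nelson's inequality, with $\rho=2$ [14].

**Lemma 3.3.** Suppose that $\mathbb E|X|^2\le8Pn$, and that the whole vector $B$ can be recovered from $Y$ with probability at least $1/2$. Then $d\ge K/(c\sqrt n)-2$.

*Proof.* Take $\theta=c_2/\sqrt n$ with $c_2$ small. By (A.1) with $\alpha=2$ and Pinsker's inequality, the laws of $(B,Y)$ and $(B,Y_{2\theta})$ are within $1/8$ in total variation.

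Let $\mathcal D_b$, $b\in\mathcal M^K$, be the decoding regions, and let $S=16(d+1)$. By (2),

$$\Pr\{f(Y)\le e^S,\ Y_{2\theta}\in\mathcal D_B\}\ge\tfrac12-\tfrac18-\tfrac1{16}>\tfrac14.$$

Let $\psi_b$ be the density of $\Pr\{Y\in\cdot\,,B=b,f(Y)\le e^S\}$. Then $\psi_b\le e^S$ and $\|\psi_b\|_1\le e^{-\mu K}$. With $q=1+e^{-\rho\theta}$, it follows that $\|\psi_b\|_q\le e^{S-\mu K/q}$. By (8) and Hölder's inequality,

$$\frac14\le\sum_b\langle\mathsf T_\theta\psi_b,\mathsf T_\theta\mathbb I_{\mathcal D_b}\rangle\le e^{S-\mu K/q}\sum_b\nu^n(\mathcal D_b)^{1/q}\le e^{S-\mu K(2/q-1)}.$$

Since $2/q-1=\tanh(\rho\theta/2)\ge1/(c\sqrt n)$, the claim follows. ∎

## 4 Asymptotic lower bounds

Fix a policy with $D(\gamma)<\infty$ and $P_e(\gamma)\le P_{e,c}\le\Delta^3$. Let $\mathcal G$ be generated by $\omega$ and all the arrival counts. Let $\mathcal F_n$ be generated by $\mathcal G$ and $Y[1],\dots,Y[n]$.

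The slack $\Sigma[n]$ is the logarithm of the conditional density of $(Y[1],\dots,Y[n])$ given $\mathcal G$, evaluated at the observed outputs. We set $\Sigma[0]=0$. The process $e^{-\Sigma[n]}$ is a martingale for $(\mathcal F_n)$.

Conditionally on $\mathcal F_s$, the symbols arriving in slot $s$ or later are IID uniform. Since there is no feedback, slots $s+1,\dots,t$ then form a window of the kind studied in Section 3. For this window, $\ln f(Y)=\Sigma[t]-\Sigma[s]$, and $d$ equals

$$d_{s,t}=\mathbb E\big[\Sigma[t]-\Sigma[s]\,\big|\,\mathcal F_s\big].$$

**Lemma 4.1.** There are arbitrarily large $N$ for which

$$\mathbb E\Sigma[N]\le(1+\Delta)\Delta N,\qquad \mathbb EZ[N]\le2\lambda P_{e,c}N,\qquad\sum_{n\le N}\mathbb E|X[n]|^2\le2PN. \tag{9}$$

For these $N$ and every $n<N$,

$$\sum_{s=1}^{N-n}\mathbb E\,d_{s,s+n}\le2\Delta nN. \tag{10}$$

*Proof.* Since $D(\gamma)<\infty$, $\mathbb EQ[N]$ is bounded along a subsequence. Take $N$ large in that subsequence. The last two bounds in (9) hold by definition.

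On average, $\lambda N$ symbols have arrived by slot $N$, and at most $2\Delta^3\lambda N$ of them are unreleased or wrong. We apply Fano's inequality to each symbol, given $\mathcal G$, and then Jensen's inequality. This shows that the conditional mutual information between the symbols and the outputs is at least

$$RN-\lambda N\big(h(2\Delta^3)+2\mu\Delta^3\big)\ge(R-\Delta^2/2)N,$$

where $h$ is the binary entropy function. By (1) and data processing, $\mathbb E\Sigma[N]$ plus this mutual information is at most $CN+o(N)$. This proves (9).

The sequence $\mathbb E\Sigma[n]$ is nondecreasing, and each of its increments occurs at most $n$ times in the sum in (10). ∎

**Lemma 4.2.** If $\ell\ge1/\Delta$, then

$$D^*\ge\big(1-c\Delta^{1/11}\big)\frac\ell{2\Delta}.$$

*Proof.* The hypothesis implies $P_{e,c}\le\Delta^3$. Take any feasible policy with finite delay, and a large $N$ from Lemma 4.1. Put

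$$\eta=\Delta^{1/11},\quad L=(1-\eta)\ell,\quad\Lambda=\eta L,\quad n_0=\lfloor\ell/\Delta\rfloor,\quad w=\lceil\eta n_0\rceil.$$

We have $w\le\ell^2$ and $\eta\ge\ell^{-1/11}$. Hence $e^{-\Lambda}$, $we^{-\eta\ell}$ and $w^{-1/2}$ are all at most $\eta$.

Let $\mathcal P$ be the set of pairs $1\le s<t\le N$ with $w\le t-s\le n_0$. Define the event

$$\mathcal C_{s,t}=\{\Sigma[t]-\Sigma[s]\le L-8\Lambda\}.$$

*Step 1: the slack is often small.* We claim that

$$\sum_{\mathcal P}\Pr\{\mathcal C_{s,t}\}\ge\big(\tfrac12-c\eta\big)n_0N. \tag{11}$$

The sequence $\underline\Sigma[t]=\min_{t\le u\le N}\Sigma[u]$ is nondecreasing. The maximal inequality for $e^{-\Sigma}$ gives

$$\Pr\{\Sigma[t]-\underline\Sigma[t]>x\}\le e^{-x}.$$

Partition $\{1,\dots,N\}$ into intervals according to the integer part of $(\underline\Sigma[t]-\underline\Sigma[0])/(L-9\Lambda)$. By (9), the expected number of intervals is at most

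$$1+\frac{\mathbb E\Sigma[N]+1}{L-9\Lambda}\le(1+c\eta)\frac N{n_0}.$$

An interval of $m$ slots contains

$$\sum_{j=1}^{n_0}(m-j)^+\ge n_0m-\frac{n_0(n_0+1)}2$$

pairs with $0<t-s\le n_0$. So the expected number of such pairs lying in a common interval is at least $(\frac12-c\eta)n_0N$.

For each such pair, $\mathcal C_{s,t}$ holds unless $\Sigma[t]-\underline\Sigma[t]>\Lambda$. These exceptions remove at most $e^{-\Lambda}n_0N$ pairs in expectation. At most $wN$ pairs have $t-s<w$. This proves (11).

*Step 2: few symbols are released while the slack is small.* Consider the $K_s\le A_{max}w$ symbols that arrive in slots $s,\dots,s+w-1$. Let $J_{s,t}$ be the number of them released by slot $t$. We claim that

$$\sum_{\mathcal P}\mathbb E\big[J_{s,t}\mathbb I_{\mathcal C_{s,t}}\big]\le c\eta\,wn_0N. \tag{12}$$

Fix the lag $t-s$. Let $p_{s,t}$ be the conditional probability, given $\mathcal F_s$, that one of these symbols is released wrongly by slot $t$. A symbol belongs to at most $w$ groups. So (9) gives

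$$\sum_s\Pr\{p_{s,t}>e^{-L}\}\le e^Lw\,\mathbb EZ[N]\le2\lambda we^{-\eta\ell}N\le c\eta N.$$

On these exceptional events we use $J_{s,t}\le A_{max}w$. Otherwise we apply Lemma 3.2 conditionally on $\mathcal F_s$.

By (9) and Markov's inequality, the probabilities of $\mathcal A^c$ sum over $s$ to at most $2P\eta N$. By (10), $\sum_s\mathbb E(d_{s,t}+\Lambda)\le3\ell N$. Moreover,

$$\frac1\epsilon\le c\,\eta^{-3/2}\Delta^{-1/2},\qquad1+\frac{K_s}{\Lambda^2}\le1+\frac c{\eta\ell\Delta}\le\frac c\eta.$$

By Cauchy–Schwarz, the expected square root terms in (4) sum to at most

$$cN\sqrt{\frac{w\ell}{\eta^{5/2}\Delta^{1/2}}}\le cNw\,\Delta^{1/4}\eta^{-7/4}=cNw\eta.$$

The other terms also sum to at most $cNw\eta$. Summing over the lags proves (12).

*Step 3: the remaining symbols are waiting.* Since $\mathbb E|K_s-\lambda w|\le A_{max}\sqrt w$,

$$\mathbb E(K_s-J_{s,t})\ge\lambda w\Pr\{\mathcal C_{s,t}\}-A_{max}\sqrt w-\mathbb E\big[J_{s,t}\mathbb I_{\mathcal C_{s,t}}\big].$$

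For fixed $t$, the sum of $K_s-J_{s,t}$ over $(s,t)\in\mathcal P$ is at most $wQ[t]$. Using (11) and (12),

$$w\sum_{t\le N}\mathbb EQ[t]\ge\lambda w\big(\tfrac12-c\eta\big)n_0N.$$

Here we used $\lambda\ge C/(2\mu)$. Divide by $\lambda wN$ and let $N\to\infty$. ∎

**Lemma 4.3.** If $P_{e,c}\le\Delta^3$, then $D_o^*\ge1/(c\Delta^2)$.

*Proof.* Consider a feasible ordered policy. We may assume $D(\gamma)\le\Delta^{-2}$. Put $n=\lceil200D(\gamma)+1/\Delta\rceil$. Take a large $N$ from Lemma 4.1, and choose $s$ uniformly from $\{1,\dots,N-n\}$.

Consider the first $K=\lfloor\lambda n/2\rfloor$ symbols that arrive in slot $s$ or later. Because the policy is ordered, they are all released correctly by slot $s+n$ unless one of the following occurs.

- Fewer than $3\lambda n/4$ symbols arrive in slots $s,\dots,s+n-1$. This has probability at most $c/n$.
- $Q[s+n]>\lambda n/4$. This has probability at most $4D(\gamma)/n+o(1)$ as $N\to\infty$.
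- A symbol arriving in those slots is released wrongly by slot $N$. By (9), this has probability at most $cn\Delta^3\le c\Delta$.

The total is at most $1/20$. So, with probability at least $9/10$, the conditional probability of failure given $s$ and $\mathcal F_s$ is at most $1/2$. By (9), the conditional mean energy of the window exceeds $8Pn$ with probability at most $1/4+o(1)$.

Lemma 3.3 therefore applies with probability at least $1/2$. Since $d_{s,s+n}\ge0$ always, (10) gives

$$3\Delta n\ge\sqrt n/c-1.$$

As $n\ge1/\Delta$ is large, this implies $n\ge1/(c\Delta^2)$. The definition of $n$ gives the claim. ∎

## 5 Asymptotic upper bound

Step 1 of Lemma 4.2 suggests that the slack should rise in steps of height about $\ell$. We construct a policy with this behaviour.

**Lemma 5.1.** If $\ell\ge1/\Delta$, then

$$D_o^*\le\big(1+c\Delta+c(\ell\Delta)^{-1/3}\big)\frac\ell{2\Delta}.$$

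*Proof.* Since $D_o^*$ is nondecreasing in $\ell$, it suffices to treat the case where $\ell\Delta$ exceeds a large constant. Put

$$\eta=(\ell\Delta)^{-1/3},\qquad H=\Big\lceil\frac{(1+\eta)\ell}C\Big\rceil,\qquad N_c=\Big\lceil\frac{CH}{(1-\eta)\Delta}\Big\rceil\le(1+c\eta)\frac\ell\Delta.$$

*The encoder.* Divide time into frames of $N_c$ slots. The last $H$ slots of each frame are pauses, and the others are active. Let $a(n)$ count the active slots up to $n$, and put $F(n)=\lfloor Ca(n)/\mu\rfloor$.

At the start of slot $n$, the encoder takes the oldest $F(n)-F(n-1)$ symbols from its buffer. It makes up any shortage with independent uniform dummy symbols. The receiver can locate the dummies from the arrival counts.

For every $n$ and every string in $\mathcal M^{F(n)}$, the shared randomness supplies an independent input letter with the capacity-achieving distribution. In every slot, including pauses, the encoder sends the letter of the string taken so far. The power constraint holds with equality.

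*The receiver.* At the end of each frame, the receiver finds the longest prefix with posterior probability at least $1-e^{-\ell}$. It releases the real symbols in that prefix which it has not released before. This policy is ordered. Each released symbol has conditional error probability at most $e^{-\ell}$, so the policy is feasible.

We now bound $\mathbb EQ[t]$ at the end $t$ of a frame.

*Symbols in the encoder's buffer.* The choice of $N_c$ gives

$$F(t)-F(t-u)\ge(\lambda+\eta\Delta/\mu)u-CH/\mu-1.$$

By Lindley's recursion, the buffer content is at most

$$A_{max}+\frac{CH}\mu+1+\max_{0\le u<t}\sum_{j=1}^u\Big(A[t-j]-\lambda-\frac{\eta\Delta}\mu\Big).$$

The expected maximum of a random walk with drift $-a<0$ and variance $\sigma^2$ is at most $\sigma^2/(2a)$ [15]. The mean buffer content is therefore at most $c\ell+c/(\eta\Delta)\le c\ell$.

*Symbols taken but not released.* Let $\iota[n]=\ln\big(W(Y[n]|X[n])/\nu(Y[n])\big)$. These variables are IID with mean $C$, and have a finite moment generating function near zero. Put

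$$M_u=\sum_{n=t-u+1}^t(C-\iota[n]).$$

Number the frames backwards from $t$ by $q=1,2,\dots$. Consider the strings of length $F(t)$ whose first wrong symbol was taken in frame $q$. Let $\Omega_q$ be the sum of their likelihoods, divided by the likelihood of the true string.

Suppose that the first wrong symbol was taken in slot $t-u+1$. The last $u$ slots then include $qH$ pauses, so there are at most $|\mathcal M|e^{C(u-qH)}$ such strings. Their letters in these slots are independent of the true inputs and outputs. Given the true string, inputs and outputs, each likelihood ratio therefore has mean $e^{M_u-Cu}$. The conditional mean of $\Omega_q$ is thus at most

$$|\mathcal M|N_c\exp\Big(\max_{u\le qN_c}M_u-q(1+\eta)\ell\Big).$$

For small $z>0$, the exponential maximal inequality gives

$$\Pr\Big\{\max_{u\le qN_c}M_u>q\eta\ell/2\Big\}\le\exp\big(-zq\eta\ell/2+cz^2qN_c\big).$$

Take $z$ to be a small constant times $\eta\Delta$. Since $\eta^2\ell\Delta=1/\eta$, the right side is at most $e^{-q/(c\eta)}$. By Markov's inequality,

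$$\pi_q:=\Pr\{\Omega_q>2^{-q}e^{-\ell}\}\le e^{-q/(c\eta)}+|\mathcal M|N_c\,2^qe^{-q\eta\ell/2}.$$

We have $N_c\le c\ell^2$ and $\eta\ge\ell^{-1/3}$. Hence $\sum_qq\pi_q\le c\eta$.

Let $q^*$ be the largest $q$ with $\Omega_q>2^{-q}e^{-\ell}$, or zero if there is none. The true prefix taken before the last $q^*$ frames has posterior probability at least $1/(1+e^{-\ell})\ge1-e^{-\ell}$. So at most $cq^*N_c$ symbols have been taken but not released, and $\mathbb Eq^*\le c\eta$.

*The average delay.* We have shown that $\mathbb EQ[t]\le c\ell+c\eta N_c$. For $0\le u<N_c$,

$$\mathbb EQ[t+u]\le\mathbb EQ[t]+\lambda u.$$

Therefore $D(\gamma)\le N_c/2+c\ell+c\eta N_c$, which is the required bound. ∎

## 6 Asymptotic characterization of the tradeoff

**Theorem 6.1.** For the D-model and the G-model, if $0<\Delta\le\Delta_0$ and $\ell=\ln(1/P_{e,c})\ge1/\Delta$, then

$$1-c\Delta^{1/11}\ \le\ \frac{2\Delta}\ell D^*\ \le\ \frac{2\Delta}\ell D_o^*\ \le\ 1+c\Delta+c(\ell\Delta)^{-1/3}.$$

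In particular, both $D^*$ and $D_o^*$ are asymptotic to $\ell/(2\Delta)$ as $\Delta\to0$ and $\ell\Delta\to\infty$. For fixed $\Delta\le\Delta_0$, every limit point of $\ln(1/P_{e,c})/D^*$ as $P_{e,c}\to0$ equals $2\Delta\,(1+O(\Delta^{1/11}))$.

*Proof.* Combine Lemmas 4.2 and 5.1. ∎

**Theorem 6.2.** For the D-model and the G-model, if $0<\Delta\le\Delta_0$ and $0<P_{e,c}\le\Delta^3$, then

$$\frac1c\Big(\frac1{\Delta^2}+\frac\ell\Delta\Big)\le D_o^*\le c\Big(\frac1{\Delta^2}+\frac\ell\Delta\Big).$$

*Proof.* For $\ell\ge1/\Delta$, use Theorem 6.1. For $\ell<1/\Delta$, the lower bound is Lemma 4.3, and the upper bound is Lemma 5.1 with $\ell$ increased to $1/\Delta$. ∎

The window lemma also applies directly to block codes.

**Corollary 6.3.** For the D-model or the G-model, fix $0<\Delta\le\Delta_0$. Consider block codes of length $n\to\infty$ carrying $K$ symbols, with $\mu K/n\to C-\Delta$. In the G-model, let every codeword have energy at most $nP$. Suppose that the decoders may erase, and that the erasure probability tends to zero. Then the probability $p_n$ of an undetected error satisfies

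$$\limsup_{n\to\infty}-\frac1n\ln p_n\le\big(1+10\Delta^{1/8}\big)\Delta.$$

*Proof.* Put $\eta=\Delta^{1/8}$, $n_0=n$ and $L=(1+10\eta)n\Delta$. Suppose that $p_n\le e^{-L}$ along a subsequence.

Fano's inequality and (1) give $d\le n\Delta+o(n)$. Also $L-8\Lambda\ge(1+\eta)n\Delta$. By (2), the left side of (4), divided by $K$, is at least

$$1-\frac1{1+\eta}-o(1)\ge\frac\eta2.$$

The event $\mathcal A$ is certain, and $K/\Lambda^2\to0$. So the right side of (4), divided by $K$, is at most

$$o(1)+c\Delta^{1/4}\eta^{-3/4}=o(1)+c\eta^{5/4}.$$

This is a contradiction when $\Delta_0$ is small. ∎

**Remark 6.4.** Threshold decoding of a random code attains the exponent $\Delta$ (compare [4]), so the slope in Corollary 6.3 is exact. Some assumption on the channel is needed. On the binary erasure channel, undetected errors can be avoided altogether at every rate below capacity.

## 7 Conclusions

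For positive discrete channels and the Gaussian channel, near capacity and at sufficiently high reliability, the minimum average delay without feedback is asymptotic to $\ln(1/P_{e,c})/(2\Delta)$. Neither the channel dispersion nor the variance of the arrivals affects this leading term, and releasing symbols out of order does not improve it. An asymptotically optimal transmitter uses its queue to collect the unused capacity into short pauses.

Several questions remain open. We have not determined the decay rate at a fixed rate away from capacity, or within the class of variable-length block policies of [1]. Channels with zero transition probabilities are not covered. The $\Delta^{-2}$ lower bound is proved only for ordered policies, and its constant is not identified.

## Appendix A: Proof of Lemma 3.1

*A single-letter bound.* There is $c_1>0$ with the following property. If $\alpha\ge2$, $\alpha\tau\le c_1$ and $\theta,\theta'\in[0,2\tau]$, then for every input letter $x$,

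$$\ln\int W_\theta(y|x)^\alpha W_{\theta'}(y|x)^{1-\alpha}\,dy\le c\,\alpha^2\tau^2(1+|x|^2). \tag{A.1}$$

In the D-model the integral is a sum. Write $W_\theta/W_{\theta'}=1+z$. Under $W_{\theta'}(\cdot|x)$, the variable $z$ has mean zero and $|z|\le2\tau/w_{min}$. The bound follows from $(1+z)^\alpha\le e^{\alpha z}$ and Hoeffding's lemma.

In the G-model, let $(m,v)$ and $(m',v')$ be the means and variances of the two laws, and put $z=v'/v-1$. The left side of (A.1) equals

$$\frac{\alpha(\alpha-1)(m-m')^2}{2v(1+\alpha z)}+\frac{\alpha\ln(1+z)-\ln(1+\alpha z)}2.$$

Here $v\ge1$, $|m-m'|\le2\tau|x|$ and $|z|\le4P\tau$. Choose $c_1$ so that $|\alpha z|\le1/2$. The expression is then at most $\alpha^2(m-m')^2+\alpha^2z^2$, which proves (A.1).

*Part (a).* Apply Hölder's inequality with exponent $\alpha=1/\eta$ to the likelihood ratio of $W_\theta^n$ to $W_{\theta'}^n$. Use (A.1) with $\tau=\epsilon$, noting that $\alpha\epsilon\le c_0$. The $L^\alpha$ norm of the ratio, restricted to $\mathcal A$, is at most

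$$\exp\big(c\alpha\epsilon^2(n+n_0/\eta)\big)\le\exp(2cc_0^2\eta L).$$

This is at most $e^\Lambda$ when $c_0$ is small.

*Part (b).* The variational formula for relative entropy gives

$$\mathbb E\ln g_0(Y)\le d+\ln\int g_0\,d\nu^n\le d+\ln2.$$

Also $\ln g_\epsilon\ge\ln\delta$. It therefore suffices to show that

$$\int_0^\epsilon\mathbb E|\nabla\ln g_\theta|^2(Y_\theta)\,d\theta\le c\,\big(\mathbb E\ln g_0(Y)-\mathbb E\ln g_\epsilon(Y_\epsilon)\big). \tag{A.2}$$

In the D-model, put $r_j=g_\theta(Y_\theta^j)/g_\theta(Y_\theta)$. Since $g_\theta$ solves the backward equation,

$$\frac d{d\theta}\mathbb E\ln g_\theta(Y_\theta)=-\sum_j\mathbb E(r_j-1-\ln r_j).$$

By (3), $g_\theta-\delta$ is a nonnegative combination of products of factors $W_{2\epsilon-\theta}(y_j|x_j)/\nu(y_j)$. Each factor lies in $[w_{min},1/w_{min}]$, so $r_j\ge w_{min}^2$. Taylor's theorem gives

$$r_j-1-\ln r_j\ge\tfrac12w_{min}^2(\ln r_j)^2,$$

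and (A.2) follows.

In the G-model, $\phi$ is bounded because $X$ is bounded on $\mathcal A$. Thus $g_\theta$ is smooth for $\theta\le\epsilon$. By Itô's formula,

$$\ln g_\theta(Y_\theta)+(1+P)\int_0^\theta|\nabla\ln g_u|^2(Y_u)\,du$$

is a local martingale. It is bounded below, so it is a supermartingale. This gives (A.2).

*Part (c).* Let $f_\theta=\mathsf T_\theta f$ and $d_\theta=\mathbb E\ln f_\theta(Y_\theta)\ge0$. In both models,

$$I(Y_\theta;U_\theta)\le\mathbb E\,D\big(P_{Y_\theta|U_\theta}\,\|\,\nu^n\big). \tag{A.3}$$

In the D-model, let $\mathsf E_j$ average coordinate $j$ under $\nu$, and put

$$e_j(\theta)=\int f_\theta\ln\frac{f_\theta}{\mathsf E_jf_\theta}\,d\nu^n.$$

This is the conditional relative entropy of coordinate $j$ of $Y_\theta$, given the other coordinates $Y_{\theta,-j}$. Relative entropy with respect to a product measure is at most the sum of such conditional relative entropies [16, Chapter 4]. Applying this conditionally on $U_\theta$ bounds (A.3) by

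$$\sum_je_j(\theta)+\sum_jI(U_\theta;Y_{\theta,j}\mid Y_{\theta,-j}).$$

Compare the conditional law of $U_\theta$ with a standard Gaussian centred at $v_\theta(Y_\theta^j)$. This gives

$$I(U_\theta;Y_{\theta,j}\mid Y_{\theta,-j})\le\tfrac12\mathbb E|v_\theta(Y_\theta)-v_\theta(Y_\theta^j)|^2.$$

Finally, Jensen's inequality gives

$$\frac{\partial d_\theta}{\partial\theta}=\sum_j\int(\mathsf E_jf_\theta-f_\theta)\ln f_\theta\,d\nu^n\le-\sum_je_j(\theta).$$

Hence $\int_0^\epsilon\sum_je_j(\theta)\,d\theta\le d$, and (c) follows.

In the G-model we use two standard facts [14]. The Gaussian logarithmic Sobolev inequality bounds the relative entropy of a density $\psi$ by $\frac{1+P}2\int\psi|\nabla\ln\psi|^2d\nu^n$. The entropy dissipation identity states that

$$\frac{\partial d_\theta}{\partial\theta}=-(1+P)\,\mathbb E|\nabla\ln f_\theta|^2(Y_\theta).$$

Given $U_\theta=u$, the logarithm of the density of $Y_\theta$ has gradient

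$$\nabla\ln f_\theta+\sum_i(u_i-v_{\theta,i})\nabla v_{\theta,i}.$$

The vector $U_\theta-v_\theta(Y_\theta)$ is standard Gaussian and independent of $Y_\theta$. So (A.3) is at most

$$\frac{1+P}2\Big(\mathbb E|\nabla\ln f_\theta|^2(Y_\theta)+\sum_i\mathbb E|\nabla v_{\theta,i}|^2(Y_\theta)\Big).$$

Integrating over $[0,\epsilon]$ proves (c). ∎

## References

1. V. Bala Sukumaran, *On the tradeoff of average delay, average service cost, and average utility for single server queues with monotone policies*, PhD thesis, Indian Institute of Science, 2013. arXiv:1503.06382.
2. A. Sahai, "Why do block length and delay behave differently if feedback is present?", *IEEE Trans. Inf. Theory* 54, 2008. arXiv:cs/0610138.
3. S.-H. Lee, V. Y. F. Tan and A. Khisti, "Streaming data transmission in the moderate deviations and central limit regimes," *IEEE Trans. Inf. Theory* 62, 2016.
4. G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory* 14, 1968.
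5. A. J. Viterbi, "Error bounds for the white Gaussian and other very noisy memoryless channels with generalized decision regions," *IEEE Trans. Inf. Theory* 15, 1969.
6. A. Somekh-Baruch and N. Merhav, "Exact random coding exponents for erasure decoding," *IEEE Trans. Inf. Theory* 57, 2011.
7. M. Hayashi and V. Y. F. Tan, "Asymmetric evaluations of erasure and undetected error probabilities," *IEEE Trans. Inf. Theory* 61, 2015.
8. M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.* 12, 1976.
9. A. Sahai and S. C. Draper, "The 'hallucination' bound for the BSC," *Proc. IEEE ISIT*, 2008.
10. S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory* 43, 1997.
11. J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.* 2, 2019.
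12. P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory* 20, 1974.
13. P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.* 6, 1996.
14. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
15. J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika* 49, 1962.
16. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
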